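\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\def\bp{\boldsymbol{p}}
\def\bq{\boldsymbol{q}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\bw{\boldsymbol{w}}
\def\be{\boldsymbol{e}}
\def\bnu{\boldsymbol{\nu}}
\def\ff{\mathbf{f}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\cI{\mathcal{I}}
\def\dd{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Lower Bounds for Mixed Residual Methods]{Lower Bounds for Mixed Residual Methods: How the Solution and the Flux Compete for Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
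\keywords{MIM, deep Ritz method, lower bounds, elliptic equations, sparse networks}
\subjclass[2020]{65N12, 65N15, 41A25}

\begin{abstract}
We study the $H^1$ error of the minimizers of the deep mixed residual method (MIM) for $-\Delta u+\omega u=f$ in $d$ dimensions. Homogeneous boundary conditions are enforced by a linear output layer. The networks have logistic or tanh activation, fixed depth, and $n$ nonzero weights of polynomial size. For solutions in $H^r$ with an integer $r\ge2$, bounding the error by the loss gives the convergence exponent $(r-2)/d$ in $n$, whereas the deep Ritz method has the exponent $(r-1)/d$. For constant $\omega$ and Dirichlet or Neumann conditions, we show that the true exponent of MIM is
\[
\frac{r-1}{d}\cdot\frac{d+2r-4}{d+2r-2},
\]
provided that the neurons shared by the solution and the flux have bounded fan-in. This covers all networks with one hidden layer and all pairs of separate deep networks. The lower bound holds for one fixed solution and every large $n$. The matching upper bound holds in mean square over $n$ and needs no fan-in condition. In these cases, reserving half of the weights for the solution restores the Ritz exponent. For the Robin condition, the same reservation gives exactly the exponent $(r-2)/d$, with no restriction on fan-in.
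\end{abstract}
\maketitle

\section{Introduction}

Neural network solvers for elliptic equations differ mainly in the functional that they minimize. The deep Ritz method (DRM) \cite{EYu} uses the energy, and the deep Galerkin method \cite{SS} uses the strong residual. The deep mixed residual method (MIM) \cite{LZCC}, like the deep least-squares method \cite{CCLL}, treats the flux $\bp=\nabla u$ as a second unknown and uses the residual of a first-order system. Dirichlet, Neumann and Robin conditions can then all be built into the output layer \cite{LWDC}.

Gu, Fang, Sun and Du \cite{GFSD} analyzed MIM with such a layer, for networks constrained by the total number $n$ of nonzero weights. They obtained an $H^1$ error of order $n^{-(1-\mu)/d}$, with $\mu>0$ arbitrarily small, for solutions in $H^3$. They pointed out that the corresponding results for DRM need only $H^2$. The extra derivative enters because the error of $u$ is estimated by the whole loss, which contains the error of $\dv\bp$. The estimates of Li, Tai, Yang and Zhu \cite{LTYZ}, and the later ones for first-order least-squares networks \cite{OPS,Zhang}, also pass through the whole loss. Such estimates cannot tell whether the derivative is really lost.

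For least-squares finite elements it is not lost. Ku \cite{Ku} showed, for self-adjoint problems, that the flux enters the $H^1$ error of $u$ only after multiplication by the mesh size. See also \cite{BC,BM}. One might therefore expect MIM to be as accurate as DRM. The lower bounds that we know for neural solvers do not address this expectation. They come from limited data \cite{LCLYB}, from boundary penalties \cite{MZ}, or from the limited approximation power of the networks \cite{GR}.

In this article we show that the expectation fails, even when the data are known exactly, the boundary condition holds exactly, and the class contains a much better approximation of $u$. There are two causes. (i) If $u$ and $\bp$ draw on one budget, a weight lowers the loss more when it is spent on $\bp$, and the minimizer leaves a vanishing fraction of the weights to $u$. (ii) If $u$ has its own budget, a Robin layer lets the minimizer distort $u$ in order to fit $\dv\bp$. To our knowledge, neither effect has been quantified before.

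\subsection{Results and Comparisons}

Let the exact solution $u_e$ belong to $H^r(\Omega)$, where $r\ge2$ is an integer. Set
\begin{equation}\label{exponents}
\begin{gathered}
\gamma_-=\frac{r-2}{d},\qquad \gamma_+=\frac{r-1}{d},\\
\beta=\frac{d+2r-4}{d+2r-2},\qquad \gamma=\beta\gamma_+,\qquad
\tilde\beta=\frac{d+r-2}{d+r-1},\qquad \tilde\gamma=\tilde\beta\gamma_+ .
\end{gathered}
\end{equation}
Then $\gamma_-<\gamma<\tilde\gamma<\gamma_+$. We consider logistic or tanh networks of any fixed depth with polynomially bounded weights, followed by a linear layer that enforces a homogeneous boundary condition. A \emph{common budget} bounds the total number of nonzero weights by $n$, as in \cite{GFSD}. A \emph{reserved budget} allows $n/2$ weights that serve only the scalar output and $n/2$ other weights. \emph{Bounded sharing} means that neurons serving both outputs have a bounded number of inputs. It is automatic for one hidden layer and for two separate subnetworks.

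We construct a compactly supported solution $u_*\in C^r$ such that the following holds for every $\mu>0$, every large $n$, and every network whose loss is within $n^{-2\gamma}$ of the infimum (Theorem \ref{thm:lower}).
\begin{itemize}
\item With a common budget, bounded sharing, constant $\omega$, and Dirichlet or Neumann conditions,
\[
\|u-u_*\|_{H^1(\Omega)}\ge n^{-\gamma-\mu}.
\]
For variable $\omega$ or the Robin condition, this holds with $\tilde\gamma$ in place of $\gamma$.
\item With a reserved budget and the Robin condition, with or without bounded sharing,
\[
\|u-u_*\|_{H^1(\Omega)}\ge n^{-\gamma_--\mu}.
\]
\end{itemize}
The lower bounds cover the layers proposed in \cite{GFSD}. For the layers \eqref{standard} below, the exponents $\gamma$ and $\gamma_-$ are attained in the respective cases for all solutions in $H^r$, the first one in mean square over $n$ (Theorem \ref{thm:upper}). The results apply to the sampled loss once the number of samples is a large enough power of $n$. We do not optimize that power.

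\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Budget & Problem & Exponent in $n$\\
\midrule
MIM \cite{GFSD} & common & D, N, R; $r=3$ & at least $\gamma_-=1/d$\\
DRM & & D (exact), N, R & $\gamma_+$\\
\midrule
MIM (this paper) & common & D, N; constant $\omega$ & $\gamma$ \ $(*)$ $(**)$\\
 & common & D, N, R & in $[\gamma_-,\tilde\gamma]$ \ $(*)$\\
 & reserved & D, N; constant $\omega$ & $\gamma_+$\\
 & reserved & R & $\gamma_-$\\
\bottomrule
\end{tabular}
\medskip
\caption{Worst-case exponents of the $H^1$ error for Dirichlet (D), Neumann (N) and Robin (R) conditions. $(*)$ The lower bound on the error assumes bounded sharing. $(**)$ The upper bound on the error holds in mean square over $n$.}\label{tab}
\end{table}

Consider the third row of Table \ref{tab}. For $H^3$ solutions, the exponent $1/d$ of \cite{GFSD} improves to $\frac2d\cdot\frac{d+2}{d+4}$ and no further. For $H^2$ solutions, where the loss gives no rate, the exponent is $1/(d+2)$. Thus an accuracy $\epsilon$ costs about $\epsilon^{-d-2}$ weights with MIM and about $\epsilon^{-d}$ with DRM. In the last row the full derivative is lost: the exponent $1/d$ is exact for $H^3$, and some $C^2$ solution admits no algebraic rate.

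The exponent $\gamma$ has a simple heuristic explanation. If $u$ has $m$ weights, one more weight is worth about $m^{-1-2\gamma_+}$ in the loss. One more weight for $\bp$ is worth about $n^{-1-2\gamma_-}$. These values balance at $m=n^\beta$. Approximation rates alone cannot justify this calculation, since they determine the optimal loss only up to a factor, while the contribution of $u$ is smaller than the loss by a power of $n$. We therefore prove that a single added unit lowers the loss of \emph{every} competitive network by nearly $n^{-1-2\gamma_-}$, and then move weights from one output to the other.

Section \ref{sec:setting} describes the networks and the method. Section \ref{sec:main} proves the main results, assuming the existence of $u_*$. Section \ref{sec:hard} constructs $u_*$, and Section \ref{sec:conclusion} discusses the remaining cases.

\section{Neural Networks and the Mixed Residual Method}\label{sec:setting}

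\subsection{Neural Networks with a weight budget}

Let $\Omega\subset\R^d$ be a bounded domain with $C^\infty$ boundary. Fix a depth $\cD\ge2$, and let $\rho$ be the logistic function or $\tanh$. A network $\theta=\{A_l,\mathbf b_l\}_{l=1}^{\cD}$, with arbitrary hidden widths, defines
\[
\ff_0=\bx,\qquad \ff_l=\rho(A_l\ff_{l-1}+\mathbf b_l)\quad(1\le l<\cD),\qquad
\ff_\theta=A_\cD\ff_{\cD-1}+\mathbf b_\cD .
\]
We write $\ff_\theta=(v,\bq)$ with $v\in\R$ and $\bq\in\R^d$. A \emph{neuron} is a coordinate of one of the layers $1,\dots,\cD$. Its weights are its row of $A_l$ and its bias. Its \emph{fan-in} is the number of nonzero entries in that row.

A neuron \emph{feeds} an output if it is that output or is joined to it by a directed path of nonzero weights. It is \emph{private} if it feeds $v$ but no component of $\bq$. It is \emph{shared} if it feeds $v$ and some component of $\bq$. Let $|\theta|$ be the number of nonzero weights, and let $|\theta|_v$ be the number of nonzero weights of private neurons.

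Let $\sigma=\rho\circ\dots\circ\rho$, with $\cD-1$ factors, and $\varphi(t)=\sigma(t+1)-\sigma(t)$. All derivatives of $\rho$ decay exponentially, so $\varphi$ is a positive Schwartz function. A \emph{unit} is a function $a\,\varphi(\bw\cdot\bx+b)$ with $a\in\R$ or $a\in\R^d$. To \emph{attach} it to $v$ or to $\bq$ means to add it to that output by two new chains of neurons, joined internally by weights equal to $1$. Nothing is added if $a=0$. Attaching a unit costs at most
\[
c_*=2(2d+\cD)
\]
weights. They are all private if the unit is attached to $v$, and none is private otherwise.

\begin{assumption}\label{ass:arch}
The architecture $\mathscr A$ is a set of networks of depth $\cD$ that contains the zero network. It is closed under setting all private weights to zero, and under attaching a unit to $v$ or to $\bq$.
\end{assumption}

Setting the private weights to zero makes $v=0$ and leaves $\bq$ unchanged. Three examples of architectures are the set of all networks, the set of networks without shared neurons, and the set of networks whose hidden neurons have fan-in at most $K$, where $K\ge d$.

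We say that $\mathscr A$ has \emph{bounded sharing} if, for some $K$, all shared neurons of all its networks have fan-in at most $K$. The second and third examples have this property at every depth. The first has it when $\cD=2$.

Fix $B_1\ge1$ and $\kappa>1/d$, and let $B_n=B_1n^\kappa$. The classes with a common and a reserved budget are
\begin{align*}
\cP_n&=\{\theta\in\mathscr A:\ |\theta|\le n,\ \text{all weights are bounded by }B_n\},\\
\cP_n^{\rm res}&=\{\theta\in\cP_n:\ |\theta|_v\le n/2,\ |\theta|-|\theta|_v\le n/2\}.
\end{align*}
If $\mathscr A$ is the set of all networks, $\cP_n$ is the class $\mathcal N_\rho(\cD,n,B_n)$ of \cite{GFSD}, where $\kappa=(9d+8)/(2d)$.

\begin{lemma}\label{lem:net}
There is a constant $C_0=C_0(\Omega,\cD,\rho)$ with the following property. Let $n\ge2$, $B\ge1$ and $0<\epsilon\le1$. The functions $\ff_\theta$ with $|\theta|\le n$ and weights bounded by $B$ have norm at most $(nB)^{C_0}$ in $C^1(\overline\Omega)$. They contain an $\epsilon$-net for this norm with at most $(nB/\epsilon)^{C_0n}$ elements.
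\end{lemma}

\begin{proof}
Remove the hidden neurons that have no nonzero outgoing weight, and pad with zeros. All hidden widths are then $n$. There are at most $Cn^2$ parameters, hence at most $(Cn^2)^n$ possible supports. By the chain rule, each entry of $\ff_\theta$, $\partial_{\bx}\ff_\theta$, $\partial_\theta\ff_\theta$ and $\partial_\theta\partial_{\bx}\ff_\theta$ is a sum of at most $n^C$ products of at most $C$ factors. Each factor is a weight, a coordinate of $\bx$, or a value of $\rho$, $\rho'$ or $\rho''$. So $\theta\mapsto\ff_\theta\in C^1(\overline\Omega)$ is bounded and Lipschitz with constant $(nB)^C$. A uniform grid on each support gives the net.
\end{proof}

\begin{lemma}\label{lem:sharing}
If the shared neurons of $\theta$ have fan-in at most $K$, then the neurons that feed $v$ have at most $(1+(K+1)^{\cD+1})|\theta|_v$ nonzero weights in total.
\end{lemma}

\begin{proof}
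On a path from a shared neuron to $v$, the last shared neuron is joined to a private neuron by a nonzero weight of the latter. At most $|\theta|_v$ neurons can occur in this last position. All their ancestors are shared. Each of them therefore has at most $(K+1)^\cD$ ancestors, itself included, and each ancestor has at most $K+1$ nonzero weights.
\end{proof}

\subsection{Mixed Residual Method with a modified layer}

Let $\omega\in L^\infty(\Omega)$ satisfy $\omega\ge c_\omega>0$, and let $\bnu$ be the outer normal. The exact solution $u_e\in H^r(\Omega)$ satisfies
\begin{equation}\label{pde}
-\Delta u_e+\omega u_e=f\quad\text{in }\Omega
\end{equation}
and one of the conditions $u_e=0$, $\partial_\nu u_e=0$, or $\partial_\nu u_e+\alpha u_e=0$ on $\partial\Omega$, where $\alpha>0$ is constant. A modified layer turns the output $(v,\bq)$ into the trial pair
\begin{equation}\label{layer}
u=\chi v,\qquad \bp=M\bq+u\,\bz .
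\end{equation}

\begin{assumption}\label{ass:layer}
The scalar field $\chi$, the matrix field $M$ and the vector field $\bz$ are Lipschitz on $\overline\Omega$. Every pair \eqref{layer} satisfies the relevant condition $u=0$, $\bp\cdot\bnu=0$, or $\bp\cdot\bnu+\alpha u=0$ on $\partial\Omega$. Near some closed dyadic cube $Q\subset\Omega$, the three fields are $C^\infty$, $\chi$ does not vanish, and $M$ is invertible. In the Dirichlet and Neumann cases $\bz\equiv0$. In the Robin case $\bz$ does not vanish on $Q$.
\end{assumption}

The layers of \cite{GFSD} on the unit ball, with zero boundary data and zero lifting, satisfy this assumption. They use the factor $(1-|\bx|)^2$ in $\chi$ or $M$, and $\bz=-\bx$ for the Robin condition with $\alpha=1$.

For a general domain, extend $\bnu$ smoothly to $\overline\Omega$ so that $\chi_0=1-|\bnu|^2$ is positive in $\Omega$ and has nonzero gradient on $\partial\Omega$. For instance, multiply the normal field in a collar by $1-\operatorname{dist}(\cdot,\partial\Omega)$ and by a cutoff. On the unit ball one can take $\bnu=\bx$. The \emph{standard layers} for the three conditions are
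\begin{equation}\label{standard}
(\chi,M,\bz)=(\chi_0,I,0),\qquad (1,I-\bnu\bnu^T,0),\qquad (1,I-\bnu\bnu^T,-\alpha\bnu).
\end{equation}

Let $(u_\theta,\bp_\theta)$ be the trial pair of $\theta$. The loss of \cite{GFSD} and the error are
\begin{equation}\label{loss}
\begin{aligned}
\cL(\theta)&=\int_\Omega\omega|\bp_\theta-\nabla u_\theta|^2+(-\dv\bp_\theta+\omega u_\theta-f)^2\dd\bx,\\
\cE(\theta)&=\|u_\theta-u_e\|_{H^1(\Omega)}.
\end{aligned}
\end{equation}
A \emph{near-minimizer} in $\cP\in\{\cP_n,\cP_n^{\rm res}\}$ is a network $\theta\in\cP$ with
\[
\cL(\theta)\le\inf_{\cP}\cL+n^{-2\gamma}.
\]
We call the problem \emph{decoupled} if $\omega$ is constant and the boundary condition is of Dirichlet or Neumann type.

Assumptions \ref{ass:arch} and \ref{ass:layer} hold throughout. The positive constants $c$ and $C$ may depend on the fixed data above, on $\mu$, and on a bound for $\|u_e\|_{H^r}$. They never depend on $n$ or $\theta$. Norms and inner products without a subscript are those of $L^2(\Omega)$.

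\section{Proof of the Main Results}\label{sec:main}

\subsection{Error Decomposition}

For $\ff=(v,\bq)$ with trial pair $(u,\bp)$, put
\[
T\ff=\big(\sqrt\omega\,(\bp-\nabla u),\ -\dv\bp+\omega u\big),\qquad \cR_\theta=T\ff_\theta-(0,f).
\]
Then $T$ is linear, $\cL(\theta)=\|\cR_\theta\|^2$, and
\begin{equation}\label{continuity}
\|T\ff\|\le C\|\ff\|_{H^1},\qquad \|T(v,0)\|\le C\|\chi v\|_{H^1}.
\end{equation}
The next proposition is known. The identity in it can be found in \cite{AP}, and it is the constant-coefficient case of a computation in \cite{GFSD}.

\begin{proposition}\label{prop:dec}
For every network, $\cE(\theta)^2\le C\cL(\theta)$. If the problem is decoupled, then
\begin{equation}\label{split}
\cL(\theta)=\|u_\theta-u_e\|_U^2+\|\bp_\theta-\nabla u_e\|_P^2,
\end{equation}
where $\|u\|_U^2=\omega\|\nabla u\|^2+\omega^2\|u\|^2$ and $\|\bp\|_P^2=\omega\|\bp\|^2+\|\dv\bp\|^2$.
\end{proposition}

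\begin{proof}
Let $\bar u=u_\theta-u_e$ and $\bar\bp=\bp_\theta-\nabla u_e$. The divergence theorem gives
\[
\langle\nabla\bar u-\bar\bp,\nabla\bar u\rangle+\langle-\dv\bar\bp+\omega\bar u,\bar u\rangle
=\|\nabla\bar u\|^2+\|\sqrt\omega\,\bar u\|^2-\int_{\partial\Omega}\bar u\,\bar\bp\cdot\bnu .
\]
The boundary integral equals $0$ or $-\alpha\int_{\partial\Omega}\bar u^2$, so the Cauchy--Schwarz inequality proves the first claim. For a decoupled problem, expand the two squares in the loss in terms of $\bar u$ and $\bar\bp$. The cross terms add up to $-2\omega\int_{\partial\Omega}\bar u\,\bar\bp\cdot\bnu=0$.
\end{proof}

\subsection{Approximation Error}

Sobolev approximation rates for sigmoidal networks are known \cite{Pet,MM,GR,FW,BD}, and we claim no new rate here. We need a version for sums of units that passes through the modified layer. The proof combines a ridge representation of band-limited functions, of the kind used in \cite{MM,BD}, with Maurey's sampling argument \cite{Barron}. The first lemma will also be used for the lower bounds. In the first two lemmas, $G$ takes values in $\R$ or $\R^d$, and the constants depend only on $\Omega$, $\varphi$ and the integer $J$.

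\begin{lemma}\label{lem:unit}
Let $J\ge1$, $G\in H^J(\Omega)$ and $\lambda\ge1$. There is a random unit $g=a\,\varphi(\bw\cdot\bx+b)$ with $|\bw|+|b|\le C\lambda$ and $|a|\le C\lambda^{(d+1)/2}\|G\|$ such that, for integers $0\le i\le j\le J$,
\[
\|g\|_{H^i}\le C\lambda^{i+d/2}\|G\|,\qquad \|G-\E g\|_{H^i}\le C\lambda^{i-j}\|G\|_{H^j}.
\]
\end{lemma}

\begin{proof}
Extend $G$ with compact support by an operator that is bounded on every $H^j$ \cite[Chapter VI]{Stein}. Let $G_\lambda$ be obtained by restricting the Fourier transform $\widehat G(\xi)=\int G(\bx)e^{-\mathrm i\xi\cdot\bx}\dd\bx$ to $|\xi|\le\lambda$. Then $\|G-G_\lambda\|_{H^i}\le C\lambda^{i-j}\|G\|_{H^j}$.

Since $\varphi>0$, we have $|\widehat\varphi|\ge c$ on some interval $[-\tau_0,\tau_0]$. Put $\lambda'=\lambda/\tau_0$. For $\be\in\mathbb S^{d-1}$, define $A(\be,\cdot)$ through its one-dimensional Fourier transform
\[
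\widehat A(\be,\tau)=\frac{\lambda'|\tau|^{d-1}\,\widehat{G_\lambda}(\tau\be)}{2(2\pi)^{d-1}\,\widehat\varphi(\tau/\lambda')}\quad(|\tau|\le\lambda),
\qquad \widehat A(\be,\tau)=0\quad(|\tau|>\lambda).
\]
By conjugate symmetry $A$ is real. Fourier inversion in polar coordinates and Plancherel's identity give
\begin{gather*}
G_\lambda(\bx)=\int_{\mathbb S^{d-1}}\int_\R A(\be,t)\,\varphi\big(\lambda'(\be\cdot\bx-t)\big)\dd t\dd\be,\\
\|A\|_{L^2(\mathbb S^{d-1}\times\R)}\le C\lambda^{(d+1)/2}\|G\|.
\end{gather*}
Let $t_0=1+\sup_\Omega|\bx|$. By the Cauchy--Schwarz inequality and the rapid decay of $\varphi$ and its derivatives, the part of the integral with $|t|>t_0$ has $C^J(\overline\Omega)$ norm at most $C\lambda^{-J}\|G\|$.

Let $a_0$ be the integral of $|A|$ over $\mathbb S^{d-1}\times[-t_0,t_0]$, so that $a_0\le C\lambda^{(d+1)/2}\|G\|$. If $a_0=0$, take $g=0$. Otherwise draw $(\be,t)$ from this set with density $|A|/a_0$, and take
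\[
g=a_0\frac{A(\be,t)}{|A(\be,t)|}\,\varphi\big(\lambda'(\be\cdot\bx-t)\big).
\]
Then $\E g$ is the part of the integral with $|t|\le t_0$. Finally, integrating first in the direction $\be$ shows that $\|\varphi(\lambda'(\be\cdot\bx-t))\|_{H^i(\Omega)}\le C\lambda^{i-1/2}$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $J\ge3$, $G\in H^J(\Omega)$ and $m\ge1$. There is a sum $S$ of at most $m$ units, with weights bounded by $Cm^{1/d}(1+\|G\|)$, such that
\[
\|G-S\|_{H^1}\le Cm^{-(J-2)/d}\|G\|_{H^J}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda\ge2$ be an integer, $\lambda_k=\Lambda^k$, and $[G]_k=\max_{0\le i\le J}\lambda_k^{-i}\|G\|_{H^i}$. Start from $G_0=G$. Apply Lemma \ref{lem:unit} to $G_{k-1}$ with $\lambda=\lambda_k$, and let $\bar g$ be the mean of $m_k=\Lambda^{2J}\lambda_k^d$ independent copies of $g$. By independence,
\[
\E\sum_{i=0}^J\lambda_k^{-2i}\|\bar g-\E g\|_{H^i}^2\le C\Lambda^{-2J}\|G_{k-1}\|^2 .
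\]
Fix a realization that satisfies this bound, and put $G_k=G_{k-1}-\bar g$. The last estimate of Lemma \ref{lem:unit}, with $j=J$ and with $j=0$, yields
\[
[G_k]_k\le C_1\Lambda^{-J}[G_{k-1}]_{k-1},\qquad \|G_k\|\le C_1\|G_{k-1}\|,
\]
where $C_1$ does not depend on $\Lambda$. Choose $\Lambda\ge C_1$. Then
\[
\|G_k\|_{H^1}\le\lambda_k^{2-J}\|G\|_{H^J},\qquad \|G_k\|\le\lambda_k\|G\|.
\]
The units of step $k$ have inner weights at most $C\lambda_k$ and output weights at most $C\lambda_k^{(d+1)/2}\|G_{k-1}\|/m_k\le C\lambda_k\|G\|$. Take $S=G-G_k$ for the largest $k\ge0$ with $m_1+\dots+m_k\le m$. For this $k$ we have $cm^{1/d}\le\lambda_k\le m^{1/d}$.
\end{proof}

\begin{lemma}\label{lem:app}
Suppose that the layer is standard, or that $u_e$ is supported in $Q$. Let $\mu>0$ and $m\ge1$. There are sums $v_m$ and $\bq_m$ of at most $m$ units each, with weights bounded by $Cm^{1/d}$, whose trial pair satisfies
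\[
\|u_m-u_e\|_{H^1}\le Cm^{-\gamma_++\mu},\qquad \|\bp_m-\nabla u_e\|_{H^1}\le Cm^{-\gamma_-+\mu}.
\]
\end{lemma}

\begin{proof}
For each $\lambda\ge1$ we first find a smooth output $(V,W)$, with trial pair $(U,P)$, such that
\begin{equation}\label{smoothing}
\begin{gathered}
\|(V,W)\|_{H^J}\le C_J\lambda^J\quad\text{for all }J\ge0,\\
\|U-u_e\|_{H^1}\le C\lambda^{1-r},\qquad \|P-\nabla u_e\|_{H^1}\le C\lambda^{2-r}.
\end{gathered}
\end{equation}
If $u_e$ is supported in $Q$, extend $u_e/\chi\in H^r$ and $M^{-1}(\nabla u_e-u_e\bz)\in H^{r-1}$ by zero, and truncate their Fourier transforms at $|\xi|=\lambda$. This gives \eqref{smoothing}.

Now let the layer be standard. For smooth $w$ vanishing on $\partial\Omega$ we have the Hardy inequality
\begin{equation}\label{hardy}
\|w/\chi_0\|_{H^J}\le C_J\|w\|_{H^{J+1}}.
\end{equation}
Indeed, in boundary normal coordinates $\chi_0/t$ is smooth and positive, and $w(y,t)/t=\int_0^1(\partial_tw)(y,st)\dd s$. Differentiate this formula and apply Minkowski's inequality, using $\int_0^1s^{-1/2}\dd s<\infty$.

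Let $F\in H^{r-2}(\R^d)$ be an extension of $(1-\Delta)u_e$, and let $F_\lambda$ be its Fourier truncation. Solve $(1-\Delta)w_\lambda=F_\lambda$ in $\Omega$ with the given boundary condition. Elliptic regularity gives
\[
\|w_\lambda-u_e\|_{H^2}\le C\lambda^{2-r},\qquad \|w_\lambda\|_{H^{J+2}}\le C_J\lambda^J .
\]
In the Dirichlet case we also have $\|w_\lambda-u_e\|_{H^1}\le C\|F-F_\lambda\|_{H^{-1}(\R^d)}\le C\lambda^{1-r}$, and we take $V=w_\lambda/\chi_0$ and $W=\nabla w_\lambda$.

In the other two cases, with $\alpha=0$ for the Neumann condition, let $V$ be the Fourier truncation of an extension of $u_e$. Put
\[
\by=\nabla w_\lambda+\alpha w_\lambda\bnu,\qquad W=M^{-1}\by=\by+\frac{\bnu\cdot\by}{\chi_0}\,\bnu .
\]
Here $\bnu\cdot\by=0$ on $\partial\Omega$, and $P=\nabla w_\lambda+\alpha(w_\lambda-V)\bnu$. In all three cases \eqref{smoothing} now follows from \eqref{hardy}.

Let $\eta=\min\{\mu/r,1/d\}$ and $\lambda=m^{1/d-\eta}$, and choose $J\ge3$ with $\eta J\ge(r+1)/d$. Lemma \ref{lem:smooth} approximates $V$ and $W$ in $H^1$ with error at most $Cm^{2/d-\eta J}\le Cm^{-\gamma_+}$. The weights are at most $Cm^{1/d}$, by \eqref{smoothing} with $J=0$. The layer is bounded on $H^1$, so the lemma follows.
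\end{proof}

Since $\kappa>1/d$, these weights are bounded by $B_n$ whenever $m\le n$ and $n$ is large. For a network $\theta$, let $\theta^{[m]}$ be the network obtained by setting its private weights to zero and attaching the units of $v_m$ to $v$. It has the same output $\bq$ as $\theta$, its trial solution is $u_m$, and
\begin{equation}\label{count}
|\theta^{[m]}|_v\le c_*m,\qquad |\theta^{[m]}|-|\theta^{[m]}|_v=|\theta|-|\theta|_v .
\end{equation}

\subsection{Statistical Error}

Let $\widehat\cL^N$ be the Monte Carlo version of $\cL$, based on $N\ge2$ independent uniform points $X_i\in\Omega$. Let a solver return $\theta_{\mathcal A}\in\cP$, where $\cP$ is $\cP_n$ or $\cP_n^{\rm res}$. Following \cite{GFSD}, put
\[
\cE_{sta}=\sup_\cP(\cL-\widehat\cL^N)+\sup_\cP(\widehat\cL^N-\cL),\qquad
\cE_{opt}=\widehat\cL^N(\theta_{\mathcal A})-\inf_\cP\widehat\cL^N .
\]

\begin{proposition}\label{prop:sta}
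There is a constant $C_2$ such that, if $n\ge2$, $N\ge n^{C_2}$ and $\cE_{opt}\le\frac12n^{-2\gamma}$, then $\theta_{\mathcal A}$ is a near-minimizer with probability at least $1-n^{-2}$.
\end{proposition}

\begin{proof}
We have $\cL(\theta_{\mathcal A})\le\inf_\cP\cL+\cE_{sta}+\cE_{opt}$. Subtracting $f^2$ from the integrand of $\cL$ does not change $\cE_{sta}$. By Lemma \ref{lem:net}, the remaining integrand $h_\theta$ satisfies
\[
|h_\theta|\le n^C(1+|f|),\qquad |h_\theta-h_{\theta'}|\le n^C(1+|f|)\|\ff_\theta-\ff_{\theta'}\|_{C^1}.
\]
Symmetrization bounds $\E\cE_{sta}$ by $4|\Omega|\,\E\sup_\theta N^{-1}\sum_i\varepsilon_ih_\theta(X_i)$, where the $\varepsilon_i$ are independent uniform signs. Pass to the net of Lemma \ref{lem:net} with $\epsilon=1/N$. Conditionally on the points, apply Massart's inequality
\[
\E\max_{a\in S}\sum_i\varepsilon_ia_i\le\sqrt{2\log|S|}\,\max_{a\in S}|a|,
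\]
valid for finite $S\subset\R^N$ (see \cite[Chapter 26]{SSBD} for both tools). Jensen's inequality then gives $\E\cE_{sta}\le n^C(1+\|f\|)\sqrt{(\log N)/N}$. Markov's inequality completes the proof.
\end{proof}

It is therefore enough to study near-minimizers of $\cL$.

\subsection{Convergence Rate}

\begin{theorem}\label{thm:upper}
Let $u_e\in H^r(\Omega)$. Suppose that the layer is standard, or that $u_e$ is supported in $Q$. For every $\mu>0$ and all large $n$, the following hold.
\begin{enumerate}
\item[(a)] Every near-minimizer $\theta$ in $\cP_n$ or $\cP_n^{\rm res}$ satisfies
\[
\cE(\theta)+\cL(\theta)^{1/2}\le Cn^{-\gamma_-+\mu}.
\]
\item[(b)] If the problem is decoupled and $\theta_i$ is any near-minimizer in $\cP_i$, then
\[
\Big(\frac1n\sum_{i=n+1}^{2n}\cE(\theta_i)^2\Big)^{1/2}\le Cn^{-\gamma+\mu}.
\]
\item[(c)] If the problem is decoupled and $\theta$ minimizes $\cL$ over $\cP_n^{\rm res}$ up to $n^{-2\gamma_+}$, then $\cE(\theta)\le Cn^{-\gamma_++\mu}$. For all three boundary conditions and any $\omega$, the same bound holds if $\theta$ minimizes the Ritz energy of $u_\theta$ over $\cP_n$ up to $n^{-2\gamma_+}$.
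\end{enumerate}
\end{theorem}

By Markov's inequality, (b) implies that $\cE(\theta_n)\le n^{-\gamma+2\mu}$ for all $n$ outside a set of density zero.

\begin{proof}
(a) Attach $v_m$ and $\bq_m$ to the zero network, with $m=\lfloor n/(2c_*)\rfloor$. The result lies in both classes and has loss at most $Cn^{-2\gamma_-+2\mu}$. Now use $\gamma>\gamma_-$ and Proposition \ref{prop:dec}.

(b) Let $\Phi(i)=\inf_{\theta\in\cP_i}\|\bp_\theta-\nabla u_e\|_P^2$. This sequence is nonincreasing, and $\Phi(i)\le Ci^{-2\gamma_-+2\mu}$ for large $i$ by (a) and \eqref{split}. Put $m=\lceil n^\beta\rceil$ and $k=c_*m$. Since $\beta<1$, we may assume $k\le n/2$.

Let $n<i\le2n$. If $\theta\in\cP_{i-k}$, then $\theta^{[m]}\in\cP_i$, and the two networks have the same flux because $\bz=0$. Hence \eqref{split} gives
\[
\|u_{\theta_i}-u_e\|_U^2+\Phi(i)\le\cL(\theta_i)\le\Phi(i-k)+Cm^{-2\gamma_++2\mu}+n^{-2\gamma}.
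\]
The differences $\Phi(i-k)-\Phi(i)$ telescope, and their sum over $i$ is at most $k\,\Phi(\lceil n/2\rceil)$. Therefore
\[
\frac1n\sum_{i=n+1}^{2n}\cE(\theta_i)^2\le Cn^{\beta-1-2\gamma_-+2\mu}+Cn^{-2\gamma+2\mu}.
\]
The two exponents agree, by the first of the identities
\begin{equation}\label{identities}
\beta+2\gamma=1+2\gamma_-,\qquad \tilde\beta+\tilde\gamma=1+\gamma_-,
\end{equation}
which follow from \eqref{exponents}.

(c) Take $m=\lfloor n/(2c_*)\rfloor$. By \eqref{count}, $\theta^{[m]}\in\cP_n^{\rm res}$. Comparing it with $\theta$ in \eqref{split} gives $\|u_\theta-u_e\|_U^2\le\|u_m-u_e\|_U^2+n^{-2\gamma_+}$. For DRM, the Ritz energy of $u_\theta$ exceeds that of $u_e$ by a quantity comparable to $\cE(\theta)^2$, so it suffices to compare with $u_m$.
\end{proof}

\subsection{Lower Bounds}

The lower bounds rest on the following theorem, which is proved in Section \ref{sec:hard}.

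\begin{theorem}\label{thm:hard}
There is a function $u_*\in C^r(\R^d)$, supported in $Q$, such that the problem with $u_e=u_*$ has the following properties for every $\mu>0$.
\begin{enumerate}
\item[(i)] Let $\kappa'>0$. For all large $m$, every network with $|\theta|\le m$ and weights bounded by $m^{\kappa'}$ satisfies $\cE(\theta)\ge m^{-\gamma_+-\mu}$.
\item[(ii)] For all large $n$ and every $\theta\in\cP_n$ with $\cL(\theta)\le n$, one can attach to $\bq$ a unit, with weights bounded by $B_n$, that lowers the loss by at least $n^{-1-2\gamma_--\mu}$.
\item[(iii)] In the Robin case, statement (ii) also holds with the unit attached to $v$.
\end{enumerate}
\end{theorem}

Part (i) shows that the exponent in Theorem \ref{thm:upper}(c) is sharp. We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $u_e=u_*$. For every $\mu>0$ and all large $n$, the following hold.
\begin{enumerate}
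\item[(a)] If the problem is decoupled, every near-minimizer in $\cP_n$ satisfies $|\theta|_v\le n^{\beta+\mu}$. If in addition $\mathscr A$ has bounded sharing, then
\[
\cE(\theta)\ge n^{-\gamma-\mu}.
\]
\item[(b)] If $\mathscr A$ has bounded sharing, then for all three boundary conditions and any $\omega$, every near-minimizer in $\cP_n$ satisfies $\cE(\theta)\ge n^{-\tilde\gamma-\mu}$.
\item[(c)] In the Robin case, every near-minimizer in $\cP_n^{\rm res}$ satisfies $\cE(\theta)\ge n^{-\gamma_--\mu}$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the claims for small $\mu$, with $\mu$ replaced in the conclusions by a multiple of $\mu$ that depends only on $r$ and $d$.

\emph{The exchange inequality.} Let $\theta$ be a near-minimizer and $1\le m\le n$. Put $\xi=\cE(\theta)+m^{-\gamma_++\mu}$. By \eqref{continuity} and Lemma \ref{lem:app},
\[
\|\cR_{\theta^{[m]}}-\cR_\theta\|\le C\|u_m-u_\theta\|_{H^1}\le C\xi .
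\]
Together with Theorem \ref{thm:upper}(a), this gives
\begin{equation}\label{cost}
\cL(\theta^{[m]})-\cL(\theta)\le C\xi\,(n^{-\gamma_-+\mu}+\xi).
\end{equation}
In particular $\cL(\theta^{[m]})\le Cn^{2\mu}\le n$.

In cases (a) and (b), choose $m=\lfloor|\theta|_v/(2c_*)\rfloor$ and suppose that $m\ge1$. By \eqref{count}, we can attach $m$ further units to the output $\bq$ of $\theta^{[m]}$ without leaving $\cP_n$. In case (c), choose $m=\lfloor n/(4c_*)\rfloor$. We can then attach $m$ further units to the output $v$ of $\theta^{[m]}$ without leaving $\cP_n^{\rm res}$.

Select these units one after another by Theorem \ref{thm:hard}(ii) or (iii). The loss decreases at each step, so the theorem applies every time. The final network competes with $\theta$, and hence
\begin{equation}\label{exchange}
m\,n^{-1-2\gamma_--\mu}\le\cL(\theta^{[m]})-\cL(\theta)+n^{-2\gamma}.
\end{equation}

\emph{Proof of (a).} Suppose that $m\ge n^\beta$. The networks $\theta$ and $\theta^{[m]}$ have the same flux, so \eqref{split} gives
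\[
\cL(\theta^{[m]})-\cL(\theta)\le\|u_m-u_*\|_U^2\le Cn^{-2\gamma+2\mu}.
\]
By \eqref{exchange} and \eqref{identities}, $m\le Cn^{\beta+3\mu}$. This bound is trivial if $m<n^\beta$. Thus $|\theta|_v\le n^{\beta+4\mu}$ in either case.

Now assume bounded sharing. Set to zero the weights of all neurons that do not feed $v$. This leaves $u_\theta$ unchanged, and by Lemma \ref{lem:sharing} at most $n^{\beta+5\mu}$ nonzero weights remain. Since $\beta>0$, the bound $B_n$ is at most a fixed power of this number. Theorem \ref{thm:hard}(i) yields
\[
\cE(\theta)\ge n^{-(\beta+5\mu)(\gamma_++\mu)},
\]
which proves (a).

\emph{Proof of (b).} We may assume $\cE(\theta)\le n^{-\tilde\gamma}$. If $m\ge n^{\tilde\beta}$, then $\xi\le2n^{-\tilde\gamma+\mu}$, and the right side of \eqref{cost} is at most $Cn^{-\tilde\gamma-\gamma_-+2\mu}$. Then \eqref{exchange} and \eqref{identities} give
\[
m\le Cn^{\tilde\beta+3\mu}+n^{\beta+\mu}\le Cn^{\tilde\beta+3\mu}.
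\]
The resulting bound on $m$ is trivial if $m<n^{\tilde\beta}$. We conclude as in (a), with $\tilde\beta$ in place of $\beta$.

\emph{Proof of (c).} Here $m\ge cn$, so the left side of \eqref{exchange} is at least $cn^{-2\gamma_--\mu}$. For $\mu<2(\gamma-\gamma_-)$, this dominates $n^{-2\gamma}$. Also $\xi\le Cn^{-\gamma_-+\mu}$ by Theorem \ref{thm:upper}(a). Hence \eqref{cost} and \eqref{exchange} imply
\[
\cE(\theta)+m^{-\gamma_++\mu}=\xi\ge cn^{-\gamma_--2\mu}.
\]
For $3\mu<1/d$ the second term on the left is of smaller order than the right side, and (c) follows.
\end{proof}

\section{Construction of the Hard Solution}\label{sec:hard}

In this section we prove Theorem \ref{thm:hard}. We first show that every network of size $n$ leaves a substantial residual at frequencies close to $n^{1/d}$. We then use Lemma \ref{lem:unit} to find a single unit that correlates with this residual.

\subsection{Random Signs and Test Functions}

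After shrinking $Q$, we may assume that it has side $2^{-j_0}$ with $j_0\ge1$. Fix a nonzero real function $\psi\in C_c^\infty((0,1)^d)$. For $j\ge j_0$, write $h=2^{-j}$, and let $\cI_j$ be the set of the $2^{(j-j_0)d}$ dyadic subcubes of $Q$ with side $h$. For $I\in\cI_j$ with lower corner $\bx_I$, put $\psi_I(\bx)=h^{-d/2}\psi((\bx-\bx_I)/h)$. Define
\begin{equation}\label{ustar}
u_*=\sum_{j\ge j_0}j^{-2}\,2^{-j(r+d/2)}\sum_{I\in\cI_j}\varepsilon_I\psi_I,\qquad f=-\Delta u_*+\omega u_*,
\end{equation}
where the $\varepsilon_I$ are independent uniform signs. The functions $\psi_I$ of one level have disjoint supports, so level $j$ has $C^r$ norm at most $Cj^{-2}$. Hence $u_*\in C^r$. It vanishes near $\partial\Omega$, so it satisfies all three boundary conditions.

Let $\bz_I=\bz(\bx_I)$. We test the residual with the following perturbations of the output $(v,\bq)$, the second of which is used only in the Robin case:
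\[
Z_I^q=\big(0,\ h^2M^{-1}\nabla\psi_I\big),\qquad Z_I^v=\big(h^2\chi^{-1}\,\bz_I\cdot\nabla\psi_I,\ 0\big).
\]

\begin{lemma}\label{lem:test}
Let $Z_I=Z_I^q$, or let $Z_I=Z_I^v$ in the Robin case. Then $Z_I$ is supported in the interior of $I$, and $\|Z_I\|_{H^i}\le C_ih^{1-i}$ for all $i\ge0$. For large $j$,
\[
\big\langle(0,-\Delta\psi_I+\omega\psi_I),\,TZ_I\big\rangle\ge ch^{-2}.
\]
\end{lemma}

\begin{proof}
The norm bounds follow by scaling, since the layer is smooth and invertible near $Q$. The last component of $TZ_I^q$ is $-h^2\Delta\psi_I$. So the inner product is $h^{-2}\|\Delta\psi\|_{L^2(\R^d)}^2+O(1)$.

The trial pair of $Z_I^v$ is $(w,w\bz)$ with $w=h^2\bz_I\cdot\nabla\psi_I$. The last component of $TZ_I^v$ is therefore
\[
-\bz\cdot\nabla w+(\omega-\dv\bz)w .
\]
It differs from $-h^2(\bz_I\cdot\nabla)^2\psi_I$ by $O(h)$ in $L^2$. After integration by parts, the inner product is
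\[
h^{-2}\|\nabla(\bz_I\cdot\nabla\psi)\|_{L^2(\R^d)}^2+O(h^{-1}).
\]
Since $\psi$ is nonzero and has compact support, $\Delta\psi\neq0$, and $\by\mapsto\|\nabla(\by\cdot\nabla\psi)\|_{L^2(\R^d)}$ is a norm on $\R^d$. Finally, $|\bz_I|\ge c$ by Assumption \ref{ass:layer}.
\end{proof}

\subsection{Uniform Lower Bound for the Residual}

The next lemma adapts the classical counting argument with signed bumps \cite{KT}. Let $\mathcal N_j$ be the set of all networks of depth $\cD$ with at most $2^{jd}/j^3$ nonzero weights, all bounded by $2^{j^2}$.

\begin{lemma}\label{lem:count}
Almost surely, for all large $j$ and all $\theta\in\mathcal N_j$,
\begin{equation}\label{incompressible}
\cE(\theta)\ge cj^{-2}h^{r-1},\qquad
\Big(\sum_{I\in\cI_j}\langle\cR_\theta,TZ_I\rangle^2\Big)^{1/2}\ge cj^{-2}h^{r-2},
\end{equation}
for each family $(Z_I)$ of Lemma \ref{lem:test}.
\end{lemma}

\begin{proof}
Fix a large $j$, and condition on the signs of all other levels. Consider the vector $Y(\theta)=(Y_I(\theta))_{I\in\cI_j}$ given by one of the formulas
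\[
Y_I(\theta)=\langle\nabla(u_\theta-u_*),h\nabla\psi_I\rangle,\qquad Y_I(\theta)=\langle\cR_\theta,TZ_I\rangle .
\]
Put $s=r-1$ in the first case and $s=r-2$ in the second. In each case the test functions have disjoint supports and bounded $L^2$ norms. By Bessel's inequality,
\begin{equation}\label{bessel}
|Y(\theta)-Y(\theta')|\le C\|\ff_\theta-\ff_{\theta'}\|_{C^1},
\end{equation}
and in the first case also $|Y(\theta)|\le C\cE(\theta)$.

For a fixed $\theta$ we can write $Y_I(\theta)=y_I-t_I\varepsilon_I$, where $y_I$ and $t_I$ do not depend on the signs of level $j$. Moreover $t_I\ge cj^{-2}h^{s+d/2}$. This is immediate from \eqref{ustar} in the first case, and follows from Lemma \ref{lem:test} in the second.

At least one of the two values of $\varepsilon_I$ gives $|Y_I(\theta)|\ge t_I$. By Hoeffding's inequality, this happens for at least a quarter of the cubes, except with probability at most $e^{-|\cI_j|/8}$. Outside the exceptional event,
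\[
|Y(\theta)|\ge\tfrac12|\cI_j|^{1/2}\min_It_I\ge cj^{-2}h^s .
\]

By Lemma \ref{lem:net}, $\mathcal N_j$ has a $2^{-j^2}$-net, independent of the signs, whose cardinality has logarithm at most $C2^{jd}/j$. This is smaller than $|\cI_j|/16$ for large $j$. So the last bound holds on the whole net, except with probability at most $e^{-|\cI_j|/16}$. By \eqref{bessel} it extends to $\mathcal N_j$ with $c/2$ in place of $c$. The exceptional probabilities are summable in $j$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

Fix signs for which Lemma \ref{lem:count} holds. For large $n$, let $j$ be the least integer $j\ge j_0$ with $2^{jd}/j^3\ge n$. Then $j$ is comparable to $\log n$, and
\begin{equation}\label{scale}
h=n^{-1/d+o(1)},\qquad n\le h^{-d}.
\end{equation}
Since $2^{j^2}$ eventually exceeds any fixed power of $n$, all networks with at most $n$ nonzero weights that obey a fixed polynomial bound lie in $\mathcal N_j$. Part (i) now follows from the first inequality in \eqref{incompressible}, with $m$ in place of $n$.

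For (ii) take $Z_I=Z_I^q$, and for (iii) take $Z_I=Z_I^v$. Let $\theta\in\cP_n$ with $\cL(\theta)\le n$, and put $Y_I=\langle\cR_\theta,TZ_I\rangle$. By \eqref{incompressible}, $|Y|\ge\zeta$, where $\zeta=cj^{-2}h^{r-2}\le1$. Define
\[
G=-\frac1{|Y|}\sum_{I\in\cI_j}Y_IZ_I .
\]
The supports of the $Z_I$ are disjoint, so
\[
\langle\cR_\theta,TG\rangle=-|Y|\le-\zeta,\qquad \|G\|_{H^i}\le C_ih^{1-i}.
\]

Choose $\eta>0$ with $(d+2)\eta/d<\mu$ and $(1+\eta)/d<\kappa$. Then choose $J$ with $\eta(J-1)\ge r+d$. Apply Lemma \ref{lem:unit} with $\lambda=h^{-1-\eta}$ to the nonzero block of $G$, and regard $g$ as a perturbation of the corresponding output. We obtain
\[
\|G-\E g\|_{H^1}\le C(\lambda h)^{1-J}\le Ch^{r+d},\qquad
\|Tg\|^2\le\Gamma:=C_3\lambda^{d+2}h^2,
\]
with a constant $C_3\ge1$. Since $\|\cR_\theta\|\le\sqrt n\le h^{-d}$, for large $n$ we have
\[
|\langle\cR_\theta,T(G-\E g)\rangle|\le Ch^r\le\zeta/2 .
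\]
Thus $\E\langle\cR_\theta,Tg\rangle\le-\zeta/2$, and some realization of $g$ satisfies $\langle\cR_\theta,Tg\rangle\le-\zeta/2$. Attach the unit $tg$ with $t=\zeta/(2\Gamma)$. The new loss is
\[
\|\cR_\theta+t\,Tg\|^2\le\cL(\theta)-t\zeta+t^2\Gamma=\cL(\theta)-\frac{\zeta^2}{4\Gamma}.
\]
By \eqref{scale} and the choice of $\eta$,
\[
\frac{\zeta^2}{4\Gamma}=n^{-1-2\gamma_--(d+2)\eta/d+o(1)}\ge n^{-1-2\gamma_--\mu}.
\]

It remains to check the weight bound. The inner weights of the unit are at most $C\lambda=n^{(1+\eta)/d+o(1)}$. Its output weights are at most $Ct\lambda^{(d+1)/2}h\le C$, because $\Gamma\ge\lambda^d$. Both are below $B_n$ for large $n$. None of the thresholds on $n$ depends on $\theta$. This proves Theorem \ref{thm:hard}. \qed

\section{Conclusions and Extensions}\label{sec:conclusion}

For constant $\omega$ and Dirichlet or Neumann conditions, MIM with a common budget and bounded sharing has the exact exponent $\gamma$, in mean square over the network size. This is better than the estimate through the loss and worse than DRM. The gap comes from the allocation of weights, and reserving weights for $u$ closes it. With a Robin layer of the form \eqref{layer}, the reserved budget instead costs a full derivative, so there the extra regularity required in \cite{GFSD} is necessary for the rate obtained.

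Three questions remain open. First, we have not determined the exponent for a common budget when $\cD\ge3$ and the shared neurons have unbounded fan-in. For decoupled problems our results place it between $\gamma$ and $\gamma_+$. Theorem \ref{thm:lower}(a) still limits $u$ to $n^{\beta+\mu}$ private weights, so any improvement would have to come from reusing the hidden neurons of the flux. Second, for a common budget with bounded sharing and either variable $\omega$ or the Robin condition, we have only located the exponent in $[\gamma_-,\tilde\gamma]$. Third, we do not know whether the bound of Theorem \ref{thm:upper}(b) holds for each individual network size.

\end{document}
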